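# A Short Proof of Block Recovery and Exponential Convergence for Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of [1] concerns signals in the span of $m$ blocks of a dictionary whose blocks have rank at most $R$. Under the coherence condition $R\mu_{1B}(m)+\xi+R\mu_{1B}(m-1)<1$, it states that Matching Pursuit selects atoms only from those blocks and converges at an explicit exponential rate. We prove it, with the same hypothesis and the same constant, by three applications of the triangle inequality. The known largest-coefficient estimate for atom selection also gives the rate, so no matrix inverse or eigenvalue bound is needed. As a supplement, we show that a second rate stated in [1] fails when its redundancy factor has the usual meaning, and we prove a corrected version under the same coherence condition.

## I. BLOCKS AND THEIR COHERENCE

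Let $\mathcal D$ be a finite set of unit vectors, called atoms, in a real or complex Hilbert space. Inner products are linear in the first argument. The dictionary $\mathcal D$ is partitioned into nonempty blocks $B_1,\dots,B_L$. For a set $I$ of block indices we write
$$B_I=\bigcup_{i\in I}B_i,\qquad V_I=\operatorname{span}(B_I),$$
and we put $V_i=\operatorname{span}(B_i)$ and $R=\max_i\dim V_i$. Empty sums and maxima are zero.

We use two measures of coherence from [1]; see also [2], [3] for block incoherent dictionaries. The first is a block version of the Babel function of Tropp [4].

*Definition 1:* The Babel block function is
$$\mu_{1B}(m)=\max_{|J|=m}\ \max_{g\in\mathcal D\setminus B_J}\ \sum_{i\in J}\max_{\phi\in B_i}|\langle\phi,g\rangle|. \tag{1}$$

The second measures how nearly orthogonal a basis one can find inside a block.

*Definition 2:* The Bore function of $B_i$ is
$$\xi(B_i)=\min_{E}\ \max_{\psi\in E}\ \sum_{\phi\in E\setminus\{\psi\}}|\langle\phi,\psi\rangle|, \tag{2}$$
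where $E$ ranges over the bases of $V_i$ contained in $B_i$. We fix a minimizer $E_i$ for each block and set $\xi=\max_i\xi(B_i)$.

*Definition 3:* Matching Pursuit (MP) [5] starts from $r_0=f$. Given $r_n\ne0$, it selects any atom $g_n$ that maximizes $|\langle r_n,g\rangle|$ over $\mathcal D$, and sets
$$r_{n+1}=r_n-\langle r_n,g_n\rangle g_n.$$
If a residual vanishes, MP stops and all later residuals are taken to be zero.

Our theorems are numbered as in [1]. The main result is Theorem 3, of which Theorem 2 is the selection part. Its proof consists of the estimates (6), (7) and (9), and uses neither Theorem 1 nor Theorem 4. The proofs of Theorems 2–4 also apply unchanged to infinite blocks of finite rank, provided the extrema involved are attained.

## II. SELECTION OF THE CORRECT BLOCKS

From now on, $I$ is a set of $m\ge1$ block indices and $f\in V_I$. Suppose that the current residual $r$ is a nonzero vector of $V_I$, and put
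$$M=\max_{g\in B_I}|\langle r,g\rangle|.$$
If $|\langle r,g\rangle|<M$ for every atom $g\notin B_I$, then MP selects an atom of $B_I$. The next residual $r'$ is then again in $V_I$, and Pythagoras' theorem gives
$$\|r'\|^2=\|r\|^2-M^2. \tag{3}$$
By induction from $r_0=f$, each proof below therefore only has to examine one step. The letters $r$ and $M$ keep this meaning throughout.

For completeness we begin with the block form of Tropp's exact recovery condition, proved by his projection argument [4]. Here $B_I$ is also viewed as the matrix whose columns are its atoms, and $B_I^+$ is the pseudoinverse.

**Theorem 1:** *If $f\in V_I$ and $\|B_I^+g\|_1<1$ for every atom $g\notin B_I$, then MP selects only atoms of $B_I$ and $\|r_n\|$ tends to zero exponentially.*

*Proof of Theorem 1.* Since $B_IB_I^+$ is the orthogonal projector onto $V_I$, every vector $v$ satisfies
$$|\langle v,r\rangle|=|\langle B_IB_I^+v,r\rangle|\le\|B_I^+v\|_1\,M.$$
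Taking $v=r$ gives $M\ge\|r\|/K>0$, where $K$ is the maximum of $\|B_I^+v\|_1$ on the unit sphere of $V_I$. Taking $v=g\notin B_I$ then gives $|\langle r,g\rangle|<M$. By (3), $\|r_n\|^2\le(1-K^{-2})^n\|f\|^2$. ∎

We now turn to the coherence condition.

**Theorem 2:** *If $f\in V_I$, $|I|=m$ and*
$$R\mu_{1B}(m)+\xi+R\mu_{1B}(m-1)<1, \tag{4}$$
*then MP selects only atoms of $B_I$.*

*Proof of Theorem 2.* Put
$$a=1-\xi-R\mu_{1B}(m-1), \tag{5}$$
so that (4) reads $R\mu_{1B}(m)<a$. In particular $a>0$. The set $S=\bigcup_{i\in I}E_i$ spans $V_I$ and has at most $R$ atoms in each block. Take any expansion $r=\sum_{\phi\in S}c_\phi\phi$, and let $\psi\in S$ carry a coefficient of largest modulus $C=|c_\psi|>0$.

In the sum $\sum_{\phi\in S\setminus\{\psi\}}|\langle\phi,\psi\rangle|$, the block of $\psi$ contributes at most $\xi$, by (2). The other $m-1$ blocks contribute at most $R\mu_{1B}(m-1)$, by (1). Hence
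$$M\ge|\langle r,\psi\rangle|\ge C-C\sum_{\phi\in S\setminus\{\psi\}}|\langle\phi,\psi\rangle|\ge aC. \tag{6}$$
For an atom $g\notin B_I$, (1) gives
$$|\langle r,g\rangle|\le C\sum_{\phi\in S}|\langle\phi,g\rangle|\le CR\mu_{1B}(m)<aC\le M. \tag{7}$$
∎

Testing the residual against the atom with the largest coefficient is not a new idea. It is used for orthogonal pursuit without blocks by Donoho, Elad and Temlyakov [6] and by Foucart and Rauhut [7, Ch. 5]. It is also the classical argument for diagonally dominant matrices, as in Varah [8]. Here it replaces the extraction of a basis of $V_I$, the pseudoinverse and the Neumann series used in [1].

Theorem 2 of [1] also asserts exponential convergence, which we prove next with its rate.

## III. DECAY OF THE RESIDUAL

So far we have read (6) as a lower bound on the best correlation $M$. It also says that no coefficient of the residual exceeds $M/a$ in modulus, and this is all that the rate requires.

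**Theorem 3:** *If $f\in V_I$, $|I|=m$ and (4) holds, then MP selects only atoms of $B_I$, and for every $n\ge0$*
$$\|r_n\|^2\le\|f\|^2\left(1-\frac{1-\xi-R\mu_{1B}(m-1)}{Rm}\right)^{n}. \tag{8}$$

*Proof of Theorem 3.* Correct selection was proved above, and we keep the same notation. Since $|S|\le Rm$, and $C\le M/a$ by (6),
$$\|r\|^2=\sum_{\phi\in S}c_\phi\langle\phi,r\rangle\le Rm\,CM\le\frac{Rm}{a}\,M^2. \tag{9}$$
Thus (3) gives $\|r'\|^2\le\bigl(1-\frac{a}{Rm}\bigr)\|r\|^2$, and (8) follows by induction. ∎

When each block is a single atom, (8) is the rate of Gribonval and Vandergheynst [9]. Their proof and the one in [1] are the closest earlier arguments. Both start from the standard inequality $\|r\|^2\le\|c\|_1M$ (see DeVore and Temlyakov [10]), which also underlies (9). They then pass from $\|c\|_1$ to $\|c\|_2$, compare $\|c\|_2$ with $\|r\|$ through a smallest singular value, and use a Geršgorin bound for that value. This spectral analysis is separate from the proof of selection, so it remains even if selection is proved as in [6], [7]. The short selection proof of Wang and Shim [11], for orthogonal pursuit under mutual coherence, also relies on a spectral bound for the Gram matrix.

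Our simplification is to use (6) a second time, a step we have not found in earlier proofs of this rate. It removes all three steps of the spectral analysis with no loss in the constant. The quantity $\|c\|_2$ never appears, and we do not even need to know that $S$ is linearly independent.

The rest of the paper concerns the further rate stated in [1, Theorem 4], which involves the redundancy of the blocks. There the redundancy factor is introduced by reference. We give it its usual meaning, which is the best constant in the inequality that [1] uses.

*Definition 4:* The redundancy factor of $B_i$ is
$$\beta_i=\min_{u\in V_i,\ \|u\|=1}\ \max_{g\in B_i}|\langle u,g\rangle|.$$
It is positive by compactness. We set $\beta=\min_i\beta_i$.

The claim in [1] is that (4) implies $\|r_n\|^2\le\|f\|^2(1-\beta^2/m)^n$. With this meaning of $\beta$, the claim is false. Take three one-atom blocks $\{g_1\},\{g_2\},\{g_3\}$ in $\mathbb R^3$, with $\langle g_1,g_2\rangle=t\in(0,\tfrac12)$ and $g_3$ orthogonal to both. Then
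$$R=\beta=1,\qquad \xi=0,\qquad \mu_{1B}(1)=\mu_{1B}(2)=t,$$
so (4) holds for $m=2$. For $f=g_1-g_2$ we have $\|f\|^2=2(1-t)$ and $M=1-t$. Therefore
$$\|r_1\|^2=\frac{1+t}{2}\,\|f\|^2>\Bigl(1-\frac{\beta^2}{m}\Bigr)\|f\|^2. \tag{10}$$

The faulty step is [1, Lemma 1], which asserts $\|f\|^2\le\sum_{i\in I}\|P_if\|^2$ for the orthogonal projectors $P_i$ onto $V_i$. In the example, the right-hand side is only $2(1-t)^2$.

One additional factor repairs the bound. The proof follows (6) and (9), with the largest block component in place of the largest coefficient, as in the theory of block diagonal dominance [12].

**Theorem 4:** *Let $f\in V_I$ and $|I|=m$, assume (4), and put*
$$\gamma=1-\frac{R\mu_{1B}(m-1)}{1-\xi}>0.$$
*Then MP selects only atoms of $B_I$, and for every $n\ge0$*
$$\|r_n\|^2\le\|f\|^2\left(1-\frac{\gamma\beta^2}{m}\right)^{n}. \tag{11}$$

*Proof of Theorem 4.* Selection is given by Theorem 2. Write $r=\sum_{i\in I}u_i$ with $u_i=\sum_{\phi\in E_i}c_\phi\phi$, and choose $k\in I$ so that $U=\|u_k\|>0$ is largest. Expand $\|u_i\|^2$ and apply $2|c_\phi c_\psi|\le|c_\phi|^2+|c_\psi|^2$ to the cross terms. By (2) and the Cauchy–Schwarz inequality,
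$$U^2\ge\|u_i\|^2\ge(1-\xi)\sum_{\phi\in E_i}|c_\phi|^2\ge\frac{1-\xi}{R}\Bigl(\sum_{\phi\in E_i}|c_\phi|\Bigr)^2.$$
So in each block the coefficients have $\ell^1$ norm at most $s=U\sqrt{R/(1-\xi)}$. By (1),
$$\sum_{i\in I\setminus\{k\}}|\langle u_i,u_k\rangle|\le s\sum_{\psi\in E_k}|c_\psi|\sum_{i\in I\setminus\{k\}}\max_{\phi\in E_i}|\langle\phi,\psi\rangle|\le s^2\mu_{1B}(m-1)=(1-\gamma)U^2.$$
It follows that $|\langle r,u_k\rangle|\ge\gamma U^2$.

For $i\in I$, the vectors $r$ and $P_ir$ have the same inner products with all vectors of $V_i$. Definition 4 thus gives $\|P_ir\|\le M/\beta$, and hence $|\langle r,u_i\rangle|\le UM/\beta$. The case $i=k$ yields $U\le M/(\gamma\beta)$. Summing over $i$, we obtain
$$\|r\|^2=\sum_{i\in I}\langle u_i,r\rangle\le\frac{mUM}{\beta}\le\frac{m}{\gamma\beta^2}\,M^2.$$
Now (11) follows from (3) by induction. ∎

If $m<L$, then $\mu_{1B}(m-1)\le\mu_{1B}(m)$, so (4) forces $\gamma>\tfrac12$. In that case the bound claimed in [1] holds with $2m$ in place of $m$. In the example above $a=\gamma=1-t$, and (10) shows that both (8) and (11) are attained at $n=1$. A rate of similar form was proved by Eldar, Kuppinger and Bölcskei [13, Theorem 4] for a different algorithm, which removes a whole orthonormal block at each step.
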